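# Sharp Robustness of Graph Hypernetworks in Federated Learning: Silent and Poisoning Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—A graph hypernetwork generates personalized models from a client relation graph, so the server can rebuild the models of attacked clients. For the linear version of *Panacea*, Lin et al. bounded the expected risk by $2dk\alpha$ when a fraction $\alpha$ of the clients falls silent, where $d$ and $k$ are the model and latent dimensions. That bound does not improve with the number $L$ of graph layers, and it does not cover false reports. We determine the worst-case risk over all connected graphs, including the leading constant in its exponent. With randomly placed silent clients it is $dk\exp(-(1+o(1))(128L\log^3(1/\alpha))^{1/4})$, and the upper bound is uniform in the number of clients and their degrees. For $m$ adversarially placed silent clients, the decay rate per layer is $(27/2+O(1/m))/m^3$. For randomly placed clients that send arbitrary reports, with $\alpha<1/2$, the optimal risk obeys the first law with $2\sqrt{\alpha(1-\alpha)}$ in place of $\alpha$. A polynomial-time decoder attains this last exponent within a factor of 14.**

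***Index Terms*—Personalized federated learning, graph hypernetworks, model poisoning, random walks among traps.**

## I. Introduction

Personalized federated learning trains one model per client while sharing knowledge across the federation. When a client is attacked, its model has to be inferred from the other clients. A relation graph, such as a road network or a social network, indicates where to look.

The hypernetwork pFedHN [2] generates each model from a separate client embedding. *Panacea*, due to Lin, Lan, He and Li [1], first passes the embeddings through $L$ graph layers. Its main robustness theorem concerns a linear model in which $m=\alpha n$ of the $n$ clients send no gradient. The expected risk is $2dk\,r/n$, where $r$ is a projection residual of the aggregation matrix [1, Theorem III.3], and $0\le r\le m$ [1, Lemma III.4]. Hence Panacea's risk is at most $2dk\alpha$, the value obtained there for pFedHN.

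This leaves two questions. How much does a connected graph help? Does the benefit survive when attacked clients lie and the server cannot identify them?

This paper answers both. We show that the risk is controlled by the probability that a random walk avoids every honest client, and we find the largest possible value of that probability on the exponential scale. Write

$$\Lambda_L(a)=\big(128\,L\log^3(1/a)\big)^{1/4},\qquad \beta=2\sqrt{\alpha(1-\alpha)}.$$

The table lists the worst case, over connected graphs, of the expected risk divided by $dk$.

| Attack | Bound in [1] | This paper (upper and lower bounds) |
|---|---|---|
| Silent, random placement | $2\alpha$ | $\exp(-(1+o(1))\Lambda_L(\alpha))$ |
| Silent, worst set of size $m$ | $2m/n$ | $\exp(-(\tfrac{27}{2}+O(\tfrac1m))L/m^3+O(\log m))$ |
| Poisoning, random placement, $\alpha<\frac12$ | none | $\exp(-(1+o(1))\Lambda_L(\beta))$ |

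There are four contributions. First, we bound the risk of unmodified Panacea for every connected graph, depth and distribution of the attacked set (Theorem III.1). Second, we derive the two laws for silent clients (Theorem III.3). Third, we give two decoders for poisoning, one with the optimal exponent and one running in polynomial time (Theorems III.6 and III.7). Fourth, we prove matching lower bounds for all estimators (Theorem IV.2).

## II. Related Work

*Robust personalized learning:* The closest work is [1], whose risk formula is our starting point. Contaminated tasks and Byzantine clients are studied without a relation graph in [3], [4], [5]. Our risk also counts the attacked clients, whose models must be recovered through the graph.

*Sampling on graphs:* Pesenson [6] recovers band-limited signals by splines of growing order, assuming a Poincaré inequality on the missing set. Our bound for a fixed attacked set is in this spirit. Random sampling and corrupted vertices are treated in [7] and [8] under conditions on the eigenvectors. The residual $r$ is also a Nyström trace error, and the uniform-sampling bounds of [9] depend on coherence. Urry and Sollich [10] predict learning curves for random-walk kernels on random graphs. We assume only that the graph is connected.

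*Random walks:* Donsker and Varadhan [11] solved the trapping problem on lattices. Barnes and Feige [12] showed that a simple walk on any connected graph finds $\ell$ vertices in expected time $O(\ell^3)$; see also [13]. Restarting their bound gives a trapping estimate $\exp(-ct^{1/4})$, but not the best $c$. Cliques joined to paths are the known extremal graphs for hitting and relaxation times [14], [15]. We borrow these shapes, and the shortest-path count used in [15].

*Techniques:* Pinching is due to Hayashi [16], and its use with tensor powers follows [17]. Alternating medians with refitting appears in robust polynomial regression [18]. The number $\beta$ is the Bhattacharyya parameter of the binary symmetric channel.

## III. Proposed Framework: Honest Clients as Traps

### A. Problem Formulation and Notations

The $n\ge2$ clients are the vertices of a connected simple graph with adjacency matrix $\mathbf A$. Let $N[x]$ consist of $x$ and its neighbors. Put $w_x=|N[x]|\ge2$, $D=\operatorname{diag}(w)$ and $P=D^{-1}(I+\mathbf A)$. Then $L\ge1$ layers of mean aggregation act by $G=(P^\top)^L$, whose columns $g_x$ sum to one.

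We write $G_B$ for the columns indexed by $B$, $X_{BB}$ for a principal submatrix, and $\delta_x$ for a basis vector. A constant $C_a$ depends only on $a$ and may change between occurrences.

The true models are the columns of $\Theta^*=W^*V^*G$. Here $W^*\in\mathbb R^{d\times k}$ and $V^*\in\mathbb R^{k\times n}$ have independent standard Gaussian entries, and $d\ge k$. The risk is $\mathcal R(\Theta)=\frac1n\|\Theta-\Theta^*\|_F^2$. The attacked set $S$ is independent of all Gaussian matrices, and $U=[n]\setminus S$.

*Silent attack:* The server learns only from $\Theta^*_U$. As in [1], Panacea has the weights $W^*$ and runs gradient descent from an independent standard Gaussian $V_0$. The limit is $\hat V=V_0+(V^*-V_0)G_UG_U^\dagger$, so $\hat\Theta_{\rm gnn}=W^*\hat VG$ satisfies

$$\mathbb E\,\mathcal R(\hat\Theta_{\rm gnn})=\frac{2dk}{n}\,\mathbb E\,r(G,S),\qquad r(G,S)=\|(I-G_UG_U^\dagger)G_S\|_F^2. \tag{1}$$

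*Remark:* The hypotheses in [1] read $\Theta^*=W^*V^*$ and $V^*G\simeq V^*$, with Gaussian marginals. The proof there substitutes $V^*G$ for $V^*$ and takes expectations as for independent entries. We adopt these two steps as the model. Thus (1) is exactly the formula of [1, Theorem III.3], and our silent-attack results bound the same quantity.

*Poisoning attack:* The server receives a matrix $Y$ with $Y_U=\Theta^*_U$. The other columns are chosen by an adversary who sees $W^*$, $V^*$ and $S$. The server knows neither $S$ nor $W^*$.

*Placement:* We call $S$ *$\alpha$-scattered* if $|S|\le\alpha n$ always and $\Pr(B\subseteq S)\le\alpha^{|B|}$ for every $B$. A uniformly random set of a fixed size $m\le\alpha n$ is an example.

### B. Our Framework

*The walk:* Let $t=L-1$. Consider the continuous-time walk that takes a step of $P^2$ at each ring of a rate-one Poisson clock. Let $\Gamma$ be the set it visits during $[0,t]$, and define

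$$s_B(x)=\mathbb P_x(\Gamma\subseteq B),\qquad q_B(x)=\mathbb P_x\big(|\Gamma\cap B|\ge|\Gamma|/2\big).$$

The matrix $Q=D^{1/2}PD^{-1/2}$ is symmetric with spectrum in $[-1,1]$. Put

$$H=t(I-Q^2),\qquad K=D^{1/2}G^\top GD^{1/2}.$$

Let $E_B$ be $\exp(-H_{BB})$, padded with zeros to size $n\times n$.

*Optimal decoder:* For $0\le j\le L-1$, let $\Pi_j$ be the spectral projection of $H$ for the interval $(j-1,j]$. Define

$$F_x(\Theta)=\sum_j e^j\|\Theta D^{1/2}\Pi_j\delta_x\|^2,\qquad b_x=eL^2\,\mathbb EF_x(\Theta^*)=eL^2dk\sum_je^j(\Pi_jK\Pi_j)_{xx}.$$

Among the pairs $(\Theta,B)$ for which $\Theta$ agrees with $Y$ outside $B$, let $(\hat\Theta_{\rm opt},\hat B)$ minimize

$$\Psi(\Theta,B)=\sum_x\big[\,b_xq_B(x)+(F_x(\Theta)-b_x)_+\big].$$

For each $B$ the objective is convex and coercive, so a minimizer exists. Ties are broken by a fixed order on sets and then by least norm.

*Median decoder:* Fix an integer $\ell\ge1$ and put $\epsilon=1/(288\ell^3)$. Fix also a cyclic depth-first tour of a spanning tree. Each client $z$ receives a family $\mathcal T_z$ of sets.

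- If $w_z\ge\ell$, the family is a partition of $N[z]$ into $\lfloor w_z/\ell\rfloor$ sets of size at least $\ell$.
- Otherwise it has one member, the set of clients met in the $2\ell$ tour steps starting from the first visit to $z$.

The tour uses each tree edge twice, so every such set has size at least $\min(\ell,n)$.

Let $\Pi$ be the spectral projection of $P$ for the eigenvalues with $\lambda^2\ge1-\epsilon$. Let $\operatorname{clip}_z$ truncate to $[-c_z,c_z]$, where $c_z^2=eL^2k\|GP^\top\delta_z\|^2$.

**Algorithm 1: Median decoder.** For each row $y$ of $Y$, start from $\hat f=0$ and repeat the following $L$ times.

1. For every client $z$, compute
$$h(z)=\frac1{|\mathcal T_z|}\sum_{T\in\mathcal T_z}\operatorname{clip}_z\Big(P\hat f(z)+\operatorname{median}_{u\in T}\big(y(u)-\hat f(u)\big)\Big).$$
2. Replace $\hat f$ by the solution of $P\hat f=\Pi h$ in the range of $\Pi$.

The resulting rows form $\hat\Theta_{\rm med}$. The cost is one eigendecomposition and a number of arithmetic operations polynomial in $n,d,L,\ell$.

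### C. Theoretical Analysis

*Notations:* The operator $P$ is self-adjoint for the norm $\|f\|_w^2=\sum_xw_xf(x)^2$. The energy of the walk is

$$\mathcal E(f)=f^\top D(I-P^2)f=\sum_z\sum_{x\in N[z]}\big(f(x)-Pf(z)\big)^2. \tag{2}$$

We first record four elementary properties.

**Property III.1 (Trace).** $\operatorname{tr}(e^HK)\le n$.

*Proof:* We have $K=Q^t\Sigma Q^t$ with $\Sigma=D^{1/2}PP^\top D^{1/2}\succeq0$, and $\Sigma_{xx}=w_x\cdot w_x\cdot w_x^{-2}=1$. Also $Q^te^HQ^t\preceq I$, because $ue^{1-u}\le1$ on $[0,1]$. □

**Property III.2 (Survival).** $E_B\preceq\operatorname{diag}(s_B)$.

*Proof:* The number $(E_B)_{xy}\sqrt{w_y/w_x}$ is the probability that the walk from $x$ stays in $B$ and ends at $y$. Multiply $2\zeta_x\zeta_y\le\zeta_x^2\sqrt{w_y/w_x}+\zeta_y^2\sqrt{w_x/w_y}$ by $(E_B)_{xy}\ge0$ and sum over $x,y$. □

**Property III.3 (Majorities).** If $S$ is $\alpha$-scattered and $\alpha<1/2$, then $\Pr(|T\cap S|\ge|T|/2)\le\beta^{|T|}$ for each fixed $T$. For $T=[n]$ the probability is zero.

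*Proof:* For $z\ge1$,
$$\mathbb Ez^{|T\cap S|}=\sum_{B\subseteq T}(z-1)^{|B|}\Pr(B\subseteq S)\le(1+\alpha(z-1))^{|T|}.$$
Apply Markov's inequality with $z=(1-\alpha)/\alpha$. The last claim holds because $|S|<n/2$. □

**Property III.4 (Tails).** Let $F$ be a finite sum of squares of variables $(W^*V^*c)_i$, with deterministic vectors $c$. If $b=eL^2\,\mathbb EF$, then $\mathbb E(F-b)_+\le be^{-L}$.

*Proof:* Each square is distributed as $\|c\|^2\chi_k^2\chi_1^2$ with independent factors. Since $(2L-1)!!\le L^L$, Minkowski's inequality gives $(\mathbb E(\chi_k^2)^L)^{1/L}\le kL$, and then $(\mathbb EF^L)^{1/L}\le L^2\,\mathbb EF=b/e$. If $b>0$, use $(F-b)_+\le b(F/b)^L$. The case $b=0$ is trivial. □

*Robustness to silent clients:* The first theorem reduces the risk to a trapping probability.

**Theorem III.1.** For every distribution of $S$,

$$\mathbb E\,\mathcal R(\hat\Theta_{\rm gnn})\le\frac{2dk}{\min_xw_x}\,\|\mathbb EE_S\|\le dk\max_x\mathbb E\,s_S(x).$$

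*Proof of Theorem III.1:* For $X\succeq0$ define

$$\phi_B(X)=\sum_{a\in B}\min\{z^\top Xz:\ z\text{ agrees with }\delta_a\text{ on }B\}.$$

Then
$$\phi_S(K)=\sum_{a\in S}w_a\operatorname{dist}(g_a,\operatorname{span}G_U)^2\ge r(G,S)\min_xw_x.$$
The first inequality follows from (1), Lemma III.2(b) below and Property III.1. The second follows from Property III.2 and $w_x\ge2$. □

**Lemma III.2.** Let $H$ be any real symmetric matrix, define $E_B$ from it as above, and let $X\succeq0$.

(a) Suppose that $J$ mutually orthogonal projections $\Pi_j$ sum to $I$, and that $\sum_j\lambda_j\Pi_j\succeq H$. Then for every $B$,
$$\phi_B(X)\le J\sum_je^{\lambda_j}\operatorname{tr}(E_B\Pi_jX\Pi_j).$$

(b) For every random set $S$, $\ \mathbb E\phi_S(X)\le\|\mathbb EE_S\|\operatorname{tr}(e^HX)$.

*Proof of Lemma III.2:* We use three standard facts.

- For $Z\succ0$, $(\log Z)_{BB}\preceq\log(Z_{BB})$ [19].
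- The function $\operatorname{tr}\exp$ is monotone in the semidefinite order.
- For symmetric $Z,Z'$, $\operatorname{tr}e^{Z+Z'}\le\operatorname{tr}(e^Ze^{Z'})$ (Golden–Thompson; see [20]).

The function $\phi_B$ is monotone and homogeneous, and both right-hand sides are continuous in $X$. So we may assume $X\succ0$. The Schur complement formula then gives

$$\phi_B(X)=\operatorname{tr}\big[((X^{-1})_{BB})^{-1}\big]. \tag{3}$$

(a) Put $\bar X=\sum_j\Pi_jX\Pi_j$ and $\bar H=\sum_j\lambda_j\Pi_j$. Cauchy–Schwarz gives $X\preceq J\bar X$. The matrices $\bar X$ and $\bar H$ commute, so $M=e^{\bar H}\bar X$ is positive definite and $\log\bar X=\log M-\bar H$. Two uses of the first fact give

$$-\log\big((\bar X^{-1})_{BB}\big)\preceq(\log\bar X)_{BB}\preceq\log(M_{BB})-H_{BB}.$$

By (3) and the other two facts, $\phi_B(\bar X)\le\operatorname{tr}(E_BM)$. This proves (a).

(b) Apply (a) to the eigenprojections and eigenvalues of $H$. Then $M$ does not depend on $S$, and $\operatorname{tr}M=\operatorname{tr}(e^HX)$. Hence

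$$\mathbb E\phi_S(X)\le J\,\|\mathbb EE_S\|\operatorname{tr}(e^HX), \tag{4}$$

where $J$ is the number of distinct eigenvalues of $H$.

Now apply (4) to $X^{\otimes\kappa}$, the Kronecker sum of $\kappa$ copies of $H$, and the product $S_1\times\dots\times S_\kappa$ of independent copies of $S$. By (3), $\phi$ is multiplicative, and the matrix $E$ of the product set is $\bigotimes_iE_{S_i}$. The Kronecker sum has at most $(\kappa+1)^n$ distinct eigenvalues. Taking $\kappa$th roots gives (4) with $(\kappa+1)^{n/\kappa}$ in place of $J$. Let $\kappa\to\infty$. □

We now state the main result for Panacea. Put $\gamma_\ell=\dfrac{27}{2(\ell+15)^3}$.

**Theorem III.3.** On every connected graph and for every $L\ge1$:

(a) If $0<\alpha<1$ and $S$ is $\alpha$-scattered, then
$$\mathbb E\,\mathcal R(\hat\Theta_{\rm gnn})\le dk\exp\big(-\Lambda_L(\alpha)+C_\alpha L^{3/16}\big).$$

(b) If $S$ is any fixed set of size $1\le m<n$, then $\mathbb E\,\mathcal R(\hat\Theta_{\rm gnn})\le dk\,e^{-\gamma_m(L-1)}$.

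*Proof of Theorem III.3:* For (a), condition on $\Gamma$. Since $S\ne[n]$, we get $\mathbb Es_S(x)\le\sum_{\ell<n}\alpha^\ell\,\mathbb P_x(|\Gamma|=\ell)$, and Lemma III.5 bounds this sum. For (b), Lemma III.4 gives $\|E_S\|\le e^{-\gamma_mt}$. Apply Theorem III.1 in both cases. □

**Lemma III.4.** If $f$ vanishes outside a set $B$ of size $1\le\ell<n$, then

$$\max_xf(x)^2\le\ell\,\mathcal E(f)\qquad\text{and}\qquad\gamma_\ell\|f\|_w^2\le\mathcal E(f).$$

*Proof of Lemma III.4:* Let $x_0$ maximize $|f|$ on $B$. Take a shortest path $x_0,\dots,x_p$ to the complement of $B$, so that $1\le p\le\ell$. Give the symbol $(i,0)$ the value $f(x_i)$ and the symbol $(i,1)$ the value $Pf(x_i)$.

For $i<p$, join $(i,0)$ to $(i+1,1)$ and $(i,1)$ to $(i+1,0)$. For $i\in\{0,p\}$, join $(i,0)$ to $(i,1)$. These edges form one cycle of length $2p+2$, and their squared differences are distinct terms of (2). The two arcs from $(0,0)$ to $(p,0)$ have lengths $p_1,p_2$ with $p_1+p_2=2p+2$. As $f(x_p)=0$, Cauchy–Schwarz on each arc gives

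$$\mathcal E(f)\ge f(x_0)^2\Big(\frac1{p_1}+\frac1{p_2}\Big)\ge\frac{2f(x_0)^2}{p+1}. \tag{5}$$

This proves the first claim.

Split $w_x=w'_x+w''_x$, where $w'_x=|N[x]\cap B|$. Each set $N[x]$ contains at most three vertices of a shortest path. Counting ordered pairs therefore gives $\sum_{x\in B}w'_x\le(\ell-p)^2+6\ell$.

If $z\notin B$ has $j\le\ell$ neighbors in $B$, then $w_z\ge j+1$, so $w_z(Pf(z))^2\le\frac{j}{j+1}\sum_{x\in N[z]}f(x)^2$. The inner sum of (2) at $z$ is thus at least $\frac1{\ell+1}\sum_{x\in N[z]}f(x)^2$. Summing over $z\notin B$ yields $\sum_xw''_xf(x)^2\le(\ell+1)\mathcal E(f)$.

Combine these bounds with (5) and $(p+1)(\ell-p)^2\le\frac4{27}(\ell+1)^3$. For $f\ne0$,

$$\frac{\|f\|_w^2}{\mathcal E(f)}\le\frac{p+1}2\big((\ell-p)^2+6\ell\big)+\ell+1\le\frac2{27}(\ell+1)^3+3(\ell+1)^2\le\frac1{\gamma_\ell}.\qquad\square$$

Lemma III.4 controls one fixed set. Degrees are unbounded, so a union bound over the possible ranges of the walk is unavailable. The next lemma shows that allowing all ranges costs only $e^{O(\sqrt\ell)}$.

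**Lemma III.5.** For $1\le\ell<n$, $0<\eta<1$ and every $x$,

$$\mathbb P_x(|\Gamma|\le\ell)\le2\exp\big(4\sqrt\ell/\eta-(1-\eta)\gamma_\ell t\big). \tag{6}$$

Consequently, for $0<a<1$,

$$\sum_{\ell<n}a^\ell\,\mathbb P_x(|\Gamma|=\ell)\le\exp\big(-\Lambda_L(a)+C_aL^{3/16}\big). \tag{7}$$

*Proof of (6):* Run the walk forever. List the vertices as $x_1=x,x_2,\dots$ in order of discovery, and put $B_j=\{x_1,\dots,x_j\}$. Let $\tau_j$ be the time between the discoveries of $x_j$ and $x_{j+1}$.

Set $\mu=(1-\eta)\gamma_\ell$. For $j\le\ell$, let $M_j$ be the principal submatrix on $B_j$ of the symmetric matrix $D(I-P^2-\mu I)$. Vectors are restricted to $B_j$ when they meet $M_j$. Lemma III.4 gives

$$f^\top M_jf\ge\eta\,\mathcal E(f)\quad\text{for }f\text{ supported on }B_j. \tag{8}$$

So $M_j$ is positive definite. Its off-diagonal entries are nonpositive, so $M_j^{-1}$ is entrywise nonnegative. If $\tau$ is the exit time from $B_j$, the function $u_j(y)=\mathbb E_ye^{\mu\tau}$ equals

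$$u_j=\mathbf 1+\mu\int_0^\infty e^{\mu s}e^{-s(I-P^2)_{B_jB_j}}\mathbf 1\,ds=\mathbf 1+\mu M_j^{-1}w.$$

By the strong Markov property, $\prod_{j\le\ell}e^{\mu\tau_j}/u_j(x_j)$ has mean one. Also, $|\Gamma|\le\ell$ means $\tau_1+\dots+\tau_\ell>t$. By Markov's inequality it suffices to prove, for every order of discovery, that

$$\prod_{j\le\ell}u_j(x_j)\le2e^{4\sqrt\ell/\eta}. \tag{9}$$

Split $w=w'+w''$ with respect to $B_\ell$, as in Lemma III.4. A step of $P$ from $y\in B_j$ leaves $B_\ell$ with probability $w''_y/w_y$. The next step then stays outside with probability at least $1/(\ell+1)$. Hence $M_j\mathbf 1+\mu w\ge w''/(\ell+1)$ on $B_j$. Applying $M_j^{-1}$ gives $M_j^{-1}w''\le(\ell+1)u_j$. Since $\mu\le\gamma_\ell\le1/(3(\ell+1)^2)$, we obtain

$$u_j(x_j)\le\frac{1+\mu\sigma_j}{1-\mu(\ell+1)},\qquad\sigma_j=(M_j^{-1}w')(x_j),$$

and the product of the $\ell$ denominators is at least $2/3$.

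It remains to bound $\sum_j\sigma_j$. Let $\rho_j=(M_j^{-1})_{x_jx_j}$ and $v_j=M_j^{-1}\delta_{x_j}$. Block inversion gives $M_j^{-1}=(M_{j-1}^{-1}\oplus0)+v_jv_j^\top/\rho_j$, and so

$$\sum_{j\le\ell}\sigma_j^2/\rho_j=w'^\top M_\ell^{-1}w'.$$

For any vector $b$ we have $b^\top M_j^{-1}b=\max_{f\neq0}(b^\top f)^2/f^\top M_jf$. Thus (8) and Lemma III.4 give $\rho_j\le\ell/\eta$. Since $(w'^\top f)^2\le\ell^2\|f\|_w^2$, they also give $w'^\top M_\ell^{-1}w'\le\ell^2/(\eta\gamma_\ell)$. By Cauchy–Schwarz,

$$\mu\sum_j\sigma_j\le\gamma_\ell\Big(\frac{\ell^2}\eta\cdot\frac{\ell^2}{\eta\gamma_\ell}\Big)^{1/2}\le\frac{4\sqrt\ell}\eta .$$

This proves (9). □

*Proof of (7):* Let $\nu=\log(1/a)$ and $\Lambda=\Lambda_L(a)$. Differentiation shows that

$$\inf_{z>0}\Big(\nu z+\frac{27t}{2z^3}\Big)=(128\,t\nu^3)^{1/4}.$$

Taking $z=\ell+15$ gives $\nu\ell+\gamma_\ell t\ge\Lambda-C_a$ for all $\ell$. The terms of (7) with $\ell>\Lambda/\nu$ sum to at most $e^{-\Lambda}$. There are at most $C_aL^{1/4}$ other terms. By (6), each is at most
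$$2\exp\big(4\sqrt{\Lambda/\nu}/\eta-(1-\eta)(\Lambda-C_a)\big).$$
Choose $\eta=L^{-1/16}/2$. □

*Robustness to poisoning:* Lemma III.2(a) is deterministic, so it also applies to errors chosen by an adversary.

**Theorem III.6.** Let $0<\alpha<1/2$ and let $S$ be $\alpha$-scattered. On every connected graph and under every poisoning attack,

$$\mathbb E\,\mathcal R(\hat\Theta_{\rm opt})\le dk\exp\big(-\Lambda_L(\beta)+C_\alpha L^{3/16}\big).$$

*Proof of Theorem III.6:* The columns of $\Delta=\hat\Theta_{\rm opt}-\Theta^*$ vanish outside $B=S\cup\hat B$. Hence $X=D^{1/2}\Delta^\top\Delta D^{1/2}$ satisfies $\phi_B(X)=\operatorname{tr}X\ge2n\mathcal R(\hat\Theta_{\rm opt})$. Apply Lemma III.2(a) with the $L$ projections of Section III-B and $\lambda_j=j$, and then Property III.2. This gives

$$2n\,\mathcal R(\hat\Theta_{\rm opt})\le L\sum_xs_B(x)F_x(\Delta).$$

If $\Gamma\subseteq S\cup\hat B$, one of the two sets contains at least half of $\Gamma$. So $s_B\le\min(1,q_S+q_{\hat B})$. Moreover,

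$$F_x(\Delta)\le4b_x+2(F_x(\hat\Theta_{\rm opt})-b_x)_++2(F_x(\Theta^*)-b_x)_+ .$$

The pair $(\Theta^*,S)$ is feasible for the decoder. Therefore

$$\sum_xs_B(x)F_x(\Delta)\le4\Psi(\hat\Theta_{\rm opt},\hat B)+4\Psi(\Theta^*,S)\le8\Psi(\Theta^*,S).$$

The last quantity does not depend on the false reports. Since $\sum_je^j\Pi_j\preceq e\cdot e^H$, Property III.1 gives $\sum_xb_x\le e^2L^2dkn$. With Property III.4,

$$\mathbb E\,\mathcal R(\hat\Theta_{\rm opt})\le4e^2L^3dk\big(\max_x\mathbb Eq_S(x)+e^{-L}\big).$$

Property III.3 gives $\mathbb Eq_S(x)\le\sum_{\ell<n}\beta^\ell\,\mathbb P_x(|\Gamma|=\ell)$. Conclude by (7). □

**Theorem III.7.** In the setting of Theorem III.6, Algorithm 1 with $\ell=\lceil(L/(288\log(1/\beta)))^{1/4}\rceil$ satisfies

$$\mathbb E\,\mathcal R(\hat\Theta_{\rm med})\le C_\alpha\,dk\exp(-\Lambda_L(\beta)/14).$$

*Proof of Theorem III.7:* We first show that every function $\xi$ satisfies

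$$\sum_z\frac{w_z}{|\mathcal T_z|}\sum_{T\in\mathcal T_z}\max_{u\in T}\big(\xi(u)-P\xi(z)\big)^2\le36\ell^3\mathcal E(\xi). \tag{10}$$

Clients with $w_z\ge\ell$ have $w_z/|\mathcal T_z|\le2\ell$. By (2), they contribute at most $2\ell\,\mathcal E(\xi)$.

For a tree edge with parent $x$ and child $z$,
$$(\xi(x)-\xi(z))^2\le2(\xi(x)-P\xi(z))^2+2(\xi(z)-P\xi(z))^2.$$
So the squared increments along the tour sum to at most $4\mathcal E(\xi)$. Different clients start at different tour positions, so each tour step is used at most $2\ell$ times in total. By Cauchy–Schwarz, the sum of $\max_{u\in T}(\xi(u)-\xi(z))^2$ over clients with $w_z<\ell$ is at most $16\ell^2\mathcal E(\xi)$. Also $\sum_z(\xi(z)-P\xi(z))^2\le\mathcal E(\xi)$. These clients thus contribute at most $\ell(32\ell^2+2)\mathcal E(\xi)$, and (10) follows.

Now fix a row $f$ of $\Theta^*$. Put $f^\perp=f-\Pi f$ and $\xi=f-\hat f$. Call $T$ *bad* if $|T\cap S|\ge|T|/2$, and let $\pi_z$ be the fraction of bad sets in $\mathcal T_z$.

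On a set that is not bad, the median of $y-\hat f$ lies between the extreme values of $\xi$. The argument of $\operatorname{clip}_z$ is then within $\max_{u\in T}|\xi(u)-P\xi(z)|$ of $Pf(z)$. Clipping is 1-Lipschitz, and any two clipped values differ by at most $2c_z$. So convexity and (10) give

$$\|h-Pf\|_w^2\le72\ell^3\mathcal E(\xi)+2Z,\qquad Z=\sum_zw_z\big[4c_z^2\pi_z+((Pf(z))^2-c_z^2)_+\big].$$

On the range of $\Pi$, the inverse of $P$ has squared norm at most $2$. Also $\mathcal E(\xi)\le\epsilon\|\Pi f-\hat f\|_w^2+\|f^\perp\|_w^2$. The next iterate $\hat f_+$ therefore satisfies

$$\|\Pi f-\hat f_+\|_w^2\le\tfrac12\|\Pi f-\hat f\|_w^2+144\ell^3\|f^\perp\|_w^2+4Z.$$

Property III.1 gives $\mathbb E\|f\|_w^2\le kn$ and $\mathbb E\|f^\perp\|_w^2\le kn\,e^{-\epsilon t}$. Since $c_z^2=eL^2\,\mathbb E(Pf(z))^2$, we have $\sum_zw_zc_z^2\le eL^2kn$. Properties III.3 and III.4 then give $\mathbb EZ\le eL^2kn(4\beta^\ell+e^{-L})$.

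Iterate $L$ times and sum over the $d$ rows. With an absolute constant $C$,

$$\mathbb E\,\mathcal R(\hat\Theta_{\rm med})\le Cdk\big(L^22^{-L}+\ell^3e^{-\epsilon t}+L^2\beta^\ell\big).$$

Both $\epsilon t$ and $\ell\log(1/\beta)$ are at least $\Lambda_L(\beta)/\sqrt{192}-C_\alpha$. As $\sqrt{192}<14$, the polynomial factors are absorbed. □

## IV. Worst-Case Studies

### A. The Extremal Graph

For $p\ge2$, take a path $y_0,\dots,y_p$. Place $y_0$ in a clique with $2p-1$ new clients, and $y_p$ in a clique with $p^2$ new clients. Let $B$ consist of the first clique and the path. Then $|B|=3p$ and $n=p^2+3p$.

**Lemma IV.1.** On this graph there is a unit vector $v$ such that $f=G^\top v$ vanishes outside $B$ and

$$\|f\|^2\ge n^{-1}\exp\Big(-\frac{L}{2p^3}-\frac{3L}{p^5}\Big).$$

*Proof of Lemma IV.1:* All clients $z\notin B$ have the same set $N[z]$. Hence the functions that are constant outside $B$ form a $P$-invariant space, which contains $\mathbf 1$.

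Let $f_0$ equal $1$ on the first clique, $1-i/p$ at $y_i$, and $0$ outside $B$. Then $f_0^\top D(I-P)f_0=1/p$, and

$$\min_c\|f_0-c\mathbf 1\|_w^2\ge\min_c\big[4p^2(1-c)^2+p^4c^2\big]=\Big(\frac1{4p^2}+\frac1{p^4}\Big)^{-1}.$$

By the Rayleigh principle, the invariant space contains an eigenfunction $\psi$ that is $w$-orthogonal to $\mathbf 1$, with eigenvalue $\lambda\ge1-1/(4p^3)-1/p^5$. Let $c$ be its value outside $B$. Put $f=\psi-c\mathbf 1\neq0$ and $v=\lambda^{-L}\psi-c\mathbf 1$. Then $P^Lv=f$, and orthogonality gives

$$\|v\|^2\le\|v\|_w^2\le\lambda^{-2L}\|f\|_w^2\le n\lambda^{-2L}\|f\|^2.$$

Rescale so that $\|v\|=1$, and use $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$. □

### B. Results and Discussion

**Theorem IV.2.** The following bounds hold for every estimator $\hat\Theta$, even one that knows $W^*$.

(a) Let $0<\alpha<1$ and let $L$ be large in terms of $\alpha$. There is a connected graph on which a uniformly random silent set of size $\lfloor\alpha n\rfloor$ forces
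$$\mathbb E\,\mathcal R(\hat\Theta)\ge dk\exp(-\Lambda_L(\alpha)-C_\alpha\log L).$$

(b) For $0<\alpha<1/2$, the same statement holds for a poisoning attack, with $\Lambda_L(\beta)$ in place of $\Lambda_L(\alpha)$.

(c) For $m\ge6$, there are a connected graph and a silent set of size $m<n$ such that, for all $L$,
$$\mathbb E\,\mathcal R(\hat\Theta)\ge dk\,m^{-4}\exp\big(-(\tfrac{27}2+O(\tfrac1m))L/m^3\big).$$

*Proof of Theorem IV.2:* Take $v$ and $f$ from Lemma IV.1. Put $V'=V^*(I-2vv^\top)$ and $\Theta'=W^*V'G$. The map $V^*\mapsto V'$ is a measure-preserving involution. The difference $\Theta^*-\Theta'=2W^*V^*vf^\top$ vanishes outside $B$ and has expected squared norm $4dk\|f\|^2$.

For a silent attack, let $\Omega$ be the event $B\subseteq S$. On $\Omega$, the involution leaves the observations unchanged.

For poisoning, take $p$ even and let $\Omega$ be the event $|S\cap B|=3p/2$. The attackers report their columns of $\Theta'$. On $\Omega$, the map $(V^*,S)\mapsto(V',S\triangle B)$ preserves both the measure and $Y$.

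In either case, given $\Omega$, the estimator has the same expected squared distance to $\Theta^*$ and to $\Theta'$. The two squared distances sum to at least $\frac12\|\Theta^*-\Theta'\|_F^2$. Hence

$$\mathbb E\,\mathcal R(\hat\Theta)\ge\Pr(\Omega)\,\frac{dk}{n^2}\exp\Big(-\frac L{2p^3}-\frac{3L}{p^5}\Big). \tag{11}$$

For (c), take $p=\lfloor m/3\rfloor$ and any $S\supseteq B$ of size $m$. Since $m<n\le m^2$, the claim follows from (11).

For (a) and (b), let $p$ be large. Any prescribed value of $S\cap B$ of size $i$ has probability at least

$$(\alpha-4/p)^i(1-\alpha-4/p)^{3p-i}\ge\alpha^i(1-\alpha)^{3p-i}/C_\alpha .$$

So $\Pr(\Omega)\ge\alpha^{3p}/C_\alpha$ in (a). In (b), $\binom{3p}{3p/2}\ge2^{3p}/(3p+1)$ gives $\Pr(\Omega)\ge\beta^{3p}/(C_\alpha p)$.

Let $\nu$ be $\log(1/\alpha)$ or $\log(1/\beta)$, respectively, and let $p$ be an even integer nearest to $(L/(2\nu))^{1/4}$. Then
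$$3p\nu+\frac{L}{2p^3}+\frac{3L}{p^5}\le(128L\nu^3)^{1/4}+C_\alpha,$$
and (11) finishes the proof. □

The theorems have the following consequences.

❶ The improvement holds at every depth. Since $x\in\Gamma$, Theorem III.1 gives at most $dk\alpha$ for scattered attacks already at $L=1$, and the bound decreases with $L$. The risk of pFedHN stays at least $dk|S|/n$, because attacked embeddings keep their random initial values.

❷ Against randomly placed silent clients, the depth needed to guarantee risk $dk\varepsilon$ on all connected graphs is
$$(1+o(1))\,\frac{\log^4(1/\varepsilon)}{128\log^3(1/\alpha)}\qquad(\varepsilon\to0).$$
Against poisoning, $\beta$ replaces $\alpha$.

❸ The decay is not explained by shrinkage of the true models under averaging. On a star, $\lim_{L\to\infty}\|g_x\|^2\ge1/9$ for every client.

❹ The threshold $\alpha<1/2$ is necessary for poisoning. Take two adjacent clients, and let a uniformly random one report the negative of its model. The posterior mean is zero, so the risk is at least $dk/2$ at every depth.

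*Limitations:* As in [1], the model is linear, honest clients supply exact population information, and Panacea is assumed to have learned $W^*$. The sharp constants describe large depth and the worst graph. In the poisoning results the reports are adversarial but the placement is scattered. The optimal decoder searches over subsets, and we do not know whether its constant is attainable in polynomial time.

## V. Concluding Remarks

We bounded the risk of a linear graph hypernetwork by the survival probability of a random walk among honest clients. This replaces the guarantee $2dk\alpha$ of [1] by decay laws that hold on every connected graph and have optimal leading constants. The same inequality extends the analysis to arbitrary false reports from a scattered minority, and identifies the cost of poisoning as the change from $\alpha$ to $2\sqrt{\alpha(1-\alpha)}$.
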